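# Too Few Outliers Can Defeat Scaled Gradient Descent for Robust Tensor PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust tensor principal component analysis (RTPCA) splits a tensor into a part of low tubal rank and a sparse part. The scaled gradient method RTPCA-SGD of Feng *et al.* has a recovery guarantee that only limits the number of outliers from above. We show that when some Fourier slices have rank below the factor width, a limit from below is needed. On a static background, one outlier prevents recovery for all thresholds and all step sizes in $(0,1]$, which contradicts the guarantee as printed. Yet the same algorithm recovers the same tensor at a linear rate when a small constant fraction of the entries carry random $\pm1$ outliers. For $n\times n\times m$ tensors with $m$ and the width fixed, we determine the necessary limit up to logarithmic factors. At least $C\log^4 n$ random-sign outliers per slice suffice for incoherent tensors of any multi-rank, provided that the outliers are not too dense, their magnitudes are equal or uniformly large, and the thresholds are suitably chosen. At a certain density above $\log^{-20}n$ per slice, all such thresholds and step sizes fail on an explicit tensor with probability at least $1/10$.

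**Index Terms.** Tensor singular value decomposition, robust tensor PCA, scaled gradient descent, over-parameterization, lower bounds.

## I. Introduction

Robust tensor PCA asks for the two terms of
$$\mathcal Y=\mathcal X_\star+\mathcal S_\star\in\mathbb R^{n\times n\times m},$$
where $\mathcal X_\star$ has low tubal rank and $\mathcal S_\star$ is sparse. The convex approach [2] computes a full tensor singular value decomposition (t-SVD) at every step. Feng, Zhu, Liu, Ravishankar and Huang [1] avoid this cost. Their method, RTPCA-SGD, updates two factors of width $R$ by scaled gradient descent and removes outliers by soft thresholding. A second version, RTPCA-LSGD, learns the thresholds and the step size. Their Theorem 1 asserts linear convergence if the fraction $\alpha$ of outliers in each slice satisfies
$$\alpha\le \frac{1}{10^4\mu R^{1.5}m^{1.5}\kappa},\tag{1}$$
where $\mu$ is the incoherence and $\kappa$ is the condition number. They leave the case of unknown tubal rank open.

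The tubal rank is only the largest rank of a Fourier slice. Even when $R$ equals it, other slices may have unused factor columns. A static video background, for example, has one nonzero Fourier slice. The unused columns can fit outliers.

We ask how far the guarantee extends to such tensors, and find that recovery is not monotone in the number of outliers. A few outliers can attract the unused columns and stay in the estimate forever. Many random outliers keep those columns spread over the whole tensor, and their contribution then shrinks with the threshold. Our contributions are as follows, with $R$ and $m$ fixed throughout.

- **A counterexample.** One outlier on a static background with $\kappa=1$ and $\mu\le2$ prevents convergence, for all thresholds and all step sizes in $(0,1]$ (Theorem 1). So [1, Theorem 1] needs a further hypothesis, and learning the parameters in this range does not remove the need.
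- **A lower bound.** On a static background with polylogarithmic $\mu$, the same failure has probability at least $1/10$ at a corruption rate that produces at least $n/\log^{20}n$ random outliers on average (Theorem 2).
- **A guarantee that matches it up to logarithms.** From $Cn\log^4n$ random-sign outliers up to a fraction of order $1/\mu$, the algorithm converges for every multi-rank and needs only an upper bound on the tubal rank (Theorem 3). The magnitudes must be equal or uniformly large, and the thresholds must start at a suitable level and decay slowly. The rate is linear if every Fourier slice has rank $0$ or $R$, and stretched exponential in general.

Section II discusses earlier work and Section III fixes notation. Section IV describes the model and the algorithm. Section V presents the results, and Section VI concludes. The longer proofs are in the supplementary material.

## II. Related Works

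Scaled gradient descent for matrix robust PCA was analyzed by Tong, Ma and Chi [3]. Cai, Liu and Yin [4] combined it with soft thresholding and learned parameters. Tensor versions exist for the Tucker format [5] and for the t-SVD [1], [6]. All of these guarantees restrict the corruption level from above only. Our lower bounds concern this algorithm and not RTPCA itself; the convex program of [2], for instance, has no factor width.

Agyei-Kodie, Huang, Li and Liang [7], and earlier work discussed there, point out that a nonuniform multi-rank is a hidden form of over-parameterization. They study tensor sensing, where it creates flat directions but no spurious minima. Over-parameterized recovery with outliers has guarantees for matrix sensing with Gaussian-type measurements [8]–[10].

Entrywise observations behave differently. Ma and Fattahi [11] and Gong, Lai and Ma [12] show that true solutions can be strict saddles of the over-parameterized $\ell_1$ loss. The latter ask why subgradient methods still reach them in robust PCA. With $m=1$, Theorem 3 proves convergence in this over-parameterized setting for a different first-order method. We know of no earlier result in which recovery requires a minimum number of outliers.

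Several ingredients of our proofs are known. Soft thresholding is classically equivalent to the Huber loss [13]. Josz and Lai [14] used zero rows to produce spurious minima in robust PCA. Stars govern the spectral edge of very sparse random graphs [15], [16]. Our delocalization estimate is built on the concentration inequalities of [17], [19] and on Lehner's formula [18].

## III. Notation and Preliminaries

Tensors are calligraphic and have size $n\times n\times m$. In the notation of [1], $I_1=I_2=n$ and $I_3=m$. The restriction of a vector $u$ to an index set $I$ is $u_I$. For a matrix $A$, we write $\|A\|$ for the spectral norm, $\sigma_j(A)$ for the singular values and $A^\dagger$ for the pseudoinverse.

**Definition 1 (Fourier slices and tubal rank).** For $\omega^m=1$, the Fourier slice of $\mathcal A$ is $A_\omega=\sum_{t=0}^{m-1}\omega^t\mathcal A(:,:,t)$. The ranks of these matrices form the multi-rank, and their maximum is the tubal rank. The t-product multiplies Fourier slices.

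**Definition 2 (Norms and condition number).** The norms $\|\cdot\|_F$ and $\|\cdot\|_\infty$ are entrywise, and $\|\mathcal A\|_2=\max_\omega\|A_\omega\|$. As in [1], $\sigma_{\min}$ is the least *nonzero* singular value among the Fourier slices of $\mathcal X_\star$, and $\kappa=\|\mathcal X_\star\|_2/\sigma_{\min}$.

For matrices, let $\langle A,B\rangle=\operatorname{Re}\operatorname{tr}(A^HB)$. Parseval's identity reads $\langle\mathcal A,\mathcal B\rangle=\frac1m\sum_\omega\langle A_\omega,B_\omega\rangle$. If $\mathcal B$ has tubal rank at most $r$, it gives
$$|\langle\mathcal A,\mathcal B\rangle|\le\sqrt r\,\|\mathcal A\|_2\|\mathcal B\|_F.\tag{2}$$

**Definition 3 (Static background).** For nonempty $B\subset\{1,\dots,n\}$, let $\mathcal X_B(i,j,t)$ equal $1$ if $i,j\in B$, and $0$ otherwise. Its only nonzero Fourier slice is at $\omega=1$. It has tubal rank one, $\kappa=1$ and $\sigma_{\min}=m|B|$.

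## IV. Methods

### A. Model

Write $\mathcal Z=\operatorname{sign}(\mathcal S_\star)$ and $\Omega=\operatorname{supp}(\mathcal S_\star)$. We call $\mathcal Z$ *random with density $d$* if its entries are independent and equal $1,-1,0$ with probabilities $p/2,\,p/2,\,1-p$, where $d=pnm$. A horizontal or lateral slice then contains $d$ outliers on average, and the tensor contains $nd$.

### B. Algorithm

Let $\operatorname{clip}_\zeta$ truncate each entry to $[-\zeta,\zeta]$. This is the identity minus soft thresholding. RTPCA-SGD [1] takes a width $R$, positive thresholds $\zeta_0,\zeta_1,\dots$ and step sizes $\eta_1,\eta_2,\dots$

*a) Spectral initialization.* Let $\mathcal X_0$ be a best approximation of $\operatorname{clip}_{\zeta_0}(\mathcal Y)$ of tubal rank at most $R$.

*b) Scaled gradient updates.* Put $\mathcal G_k=\operatorname{clip}_{\zeta_{k+1}}(\mathcal X_k-\mathcal Y)$ and $\eta=\eta_{k+1}$. Consider Fourier slices $X=LT^H$ of $\mathcal X_k$ and $G$ of $\mathcal G_k$. The factors are replaced by $L-\eta GT(T^HT)^{-1}$ and $T-\eta G^HL(L^HL)^{-1}$. Since $X^\dagger=T(T^HT)^{-1}(L^HL)^{-1}L^H$, the new slice is
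$$X^{+}=(X-\eta G)\,X^\dagger\,(X-\eta G).\tag{3}$$
The factor update is defined when every slice has rank $R$. Our negative results hold for (3) at all ranks, and hence for as long as the algorithm is defined.

In [1], $\eta_k=\eta$ and $\zeta_{k+1}=\tau^k\zeta_1$, and RTPCA-LSGD learns $(\zeta_0,\zeta_1,\tau,\eta)$. We also allow other schedules.

## V. Theoretical Results

We begin with the negative results. In both, the parameters may depend on the data and even on $\mathcal X_\star$.

**Theorem 1 (Failure with one outlier).** *Let $R=1$, $m\ge2$ and $n\ge6$. Let $\mathcal X_\star=\mathcal X_B$ with $B=\{1,\dots,n-1\}$. Let $\mathcal S_\star$ have the single nonzero entry $\mathcal S_\star(n,n,0)=M\in(0,\sqrt n]$. For all positive thresholds and all step sizes in $(0,1]$, the iterates are defined and*
$$\|\mathcal X_k-\mathcal X_\star\|_\infty\ge\tfrac12\min(\zeta_0,M)\qquad\text{for all }k\ge0.\tag{4}$$

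**Remark.** Here $R$ is the true tubal rank, $\kappa=1$, and the incoherence condition of [1] holds with $\mu=n/(n-1)$. Condition (1) holds for large $n$. So [1, Theorem 1] is false as printed. Its proof inverts the singular value tensor, which tacitly requires every Fourier slice to have rank $R$. Our example does not contradict the theorem with that hypothesis added.

The other results use the following form of incoherence, which is implied by that of [1]. The tensor $\mathcal X_B$ satisfies it with $\mu=n/|B|$.

**Assumption 1 (Incoherence).** The tensor $\mathcal X_\star\ne0$ has tubal rank at most $R$. The orthogonal projectors $P_\omega$ and $P'_\omega$ onto the column and row spaces of its Fourier slices satisfy, for all $i$,
$$\frac1m\sum_\omega\|P_\omega e_i\|^2\le\frac{\mu R}n,\qquad \frac1m\sum_\omega\|P'_\omega e_i\|^2\le\frac{\mu R}n.$$

**Theorem 2 (Failure with too few random outliers).** *Fix $R$ and $m$ with $Rm\ge2$. For all large $n$ there are a density $d\in[\log^{-20}n,\,1]$ and a static background $\mathcal X_\star$ with $\mu\le2\log^{64}n$ for which the following holds. If $\mathcal Z$ is random with density $d$, then with probability at least $1/10$, inequality (4) holds for $\mathcal S_\star=M\mathcal Z$, simultaneously for all $M\in(0,\sqrt n]$, all positive thresholds and all step sizes in $(0,1]$.*

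The positive result needs a condition on the sizes of the outliers.

**Assumption 2 (Magnitudes and first thresholds).** We have $\zeta_1\sqrt d\le c\,\sigma_{\min}$, and one of the following holds.

- *Equal outliers:* $\mathcal S_\star=M\mathcal Z$, $\zeta_0\ge\|\mathcal Y\|_\infty$ and $\zeta_1=M$.
- *Gross outliers:* $\zeta_0=\zeta_1\ge C\sqrt d\,\|\mathcal X_\star\|_\infty$, and the outliers have arbitrary magnitudes of at least $2\zeta_0$.

**Theorem 3 (Guaranteed recovery with many outliers).** *Fix $R$ and $m$. There are constants $c,C>0$, depending only on $R$ and $m$, with the following property. Let $\mathcal Z$ be random with density $C\log^4n\le d\le cn$. With probability tending to one as $n\to\infty$, for all $\mathcal X_\star$ and $\mathcal S_\star$ that satisfy Assumptions 1 and 2 with $d\mu\le cn$, and every constant step size $\eta\in[\frac14,\frac23]$, the iterates up to $\mathcal X_k$ are defined and*
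$$\|\mathcal X_k-\mathcal X_\star\|_F\le C\sqrt d\,\zeta_{k+1}\tag{5}$$
*in each of the following cases.*

*(a) The multi-rank is arbitrary, $\zeta_1\ge\dots\ge\zeta_{k+1}$, and $\sum_{j=1}^k(\zeta_j/\zeta_{j+1}-1)^2\le c$.*

*(b) Every Fourier slice of $\mathcal X_\star$ has rank $0$ or $R$, and $\zeta_{j+1}=\tau^j\zeta_1$ with $0<1-\tau\le c$ and $\zeta_1\sqrt d\le c(1-\tau)\sigma_{\min}$. Here $k$ is arbitrary.*

**Remark.** The theorems have three consequences.

- **Claim 1: more outliers can help.** Take the tensor of Theorem 1 with $M=1$, and the parameters $(\zeta_0,\zeta_1,\tau,\eta)=(2,1,1-c,\frac12)$. With the single outlier, the error never falls below $1/2$. With random outliers of any density between $C\log^4n$ and $cn/2$, it tends to zero linearly with high probability.
- **Claim 2: the lower limit is sharp up to logarithms.** With $M=1$, $\zeta_0=2$ and $\zeta_1=1$, the instance of Theorem 2 meets every hypothesis of Theorem 3(a) except $d\ge C\log^4n$. So this hypothesis cannot be weakened to $d\ge\log^{-20}n$ when $Rm\ge2$.
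- **Claim 3: the tubal rank need not be known.** In case (a), choose $\zeta_j/\zeta_{j+1}-1=c'/(\sqrt j\log(j+1))$ with $c'$ small. The error then decays like $\exp(-c''\sqrt k/\log k)$. Within the four-parameter family of [1], the choice $1/\tau-1=\sqrt{c/K}$ reduces the bound (5) by any factor $\epsilon<1/2$ in $K=O(\log^2(1/\epsilon))$ iterations.

The proofs rest on three lemmas and a deterministic convergence theorem, all proved in the supplementary material.

**Definition 4 (Dominant star).** The tensor $\mathcal Z$ has a *dominant $\Delta$-star outside $B$* if it is a sum $\mathcal Z^\circ+\mathcal Z'$ with these properties:

1. $\mathcal Z^\circ$ has $\Delta$ nonzero entries. They lie in one horizontal slice and in $\Delta$ distinct lateral slices, all indexed outside $B$.
2. $\mathcal Z'$ vanishes on these $\Delta+1$ slices.
3. Every $\mathcal W$ with $|\mathcal W|\le(1+\mathcal X_B)|\mathcal Z'|$ entrywise satisfies $\|\mathcal W\|_2<\sqrt\Delta$.

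**Lemma 1.** *Let $Rm\ge2$, $\mathcal X_\star=\mathcal X_B$ and $\mathcal S_\star=M\mathcal Z$. Suppose that $\mathcal Z$ has a dominant $\Delta$-star outside $B$ and that $m|B|>2\sqrt\Delta\max(1,M)$. Then (4) holds for all positive thresholds and all step sizes in $(0,1]$.*

**Lemma 2.** *Let $\Delta=\lfloor\log n/(20\log\log n)\rfloor$, $d=(\Delta!/(4n))^{1/\Delta}$ and $|B|=\lfloor n/\log^{64}n\rfloor$. For large $n$ we have $\log^{-20}n\le d\le\Delta^{-19}$, and a random $\mathcal Z$ with density $d$ has a dominant $\Delta$-star outside $B$ with probability at least $1/10$.*

**Definition 5 (Regular sign tensor).** The tensor $\mathcal Z$ is *$(d,\delta)$-regular* if the following hold for all $\omega$.

- **(R1)** Each horizontal or lateral slice has at most $2d$ nonzero entries.
- **(R2)** $\sigma_{2R}(Z_\omega)\ge(2-\delta)\sqrt d$.
- **(R3)** For all unit vectors $u,v\in\mathbb C^n$ and all sets $I$ with $|I|\le d/\delta$,
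$$\max(\|u_I\|^2,\|v_I\|^2)\le21^5\Big(2+\delta-\frac{\operatorname{Re}u^HZ_\omega v}{\sqrt d}\Big).$$

Property (R3) implies $\|\mathcal Z\|_2\le(2+\delta)\sqrt d$. It also says that placing mass $\varepsilon$ on a small set loses a fraction of order $\varepsilon$ of the correlation with $\mathcal Z$. We will show that such a concentration lowers the Huber loss by a fraction of order only $\varepsilon^2$. The difference is a barrier that keeps the unused columns spread out.

**Lemma 3.** *Fix $R$, $m$ and $\delta\in(0,1)$. There are $c,C>0$ such that a random $\mathcal Z$ with density $C\log^4n\le d\le cn$ is $(d,\delta)$-regular with probability tending to one.*

**Theorem 4 (Convergence under regular outliers).** *There is $\delta\in(0,1)$, depending only on $R$ and $m$, with the following property. Suppose that $\mathcal Z$ is $(d,\delta)$-regular, Assumption 1 holds, $|\mathcal S_\star|\ge\zeta_1$ on $\Omega$, and*
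$$\frac{d\mu R}{n}\le\delta,\qquad \zeta_1\sqrt d\le\delta\sigma_{\min},\qquad \|\operatorname{clip}_{\zeta_0}(\mathcal Y)-\mathcal X_\star-\zeta_1\mathcal Z\|_2\le\delta\zeta_1\sqrt d.\tag{6}$$
*Then, for $\eta\in[\frac14,\frac23]$, the iterates are defined and (5) holds in cases (a) and (b), with $\delta$ in place of $c$.*

**Proof of Theorems 1 and 2.** Theorem 2 follows from Lemmas 1 and 2. For Theorem 1, apply Lemma 1 with $\Delta=1$ and $\mathcal Z'=0$.

It remains to check that the iterates in Theorem 1 are defined. The slices with $\omega\ne1$ are nonzero by the proof of Lemma 1. The slice at $\omega=1$ is $a_kX_{\star,1}$, where $a_0=\min(\zeta_0,1)$ and
$$a_{k+1}=\big(a_k-\eta_{k+1}\operatorname{clip}_{\zeta_{k+1}}(a_k-1)\big)^2/a_k>0.\qquad∎$$

**Proof of Theorem 3.** Take $\delta$ from Theorem 4 and apply Lemma 3. For small $c$, only the last condition in (6) needs checking. For equal outliers, the tensor in that condition is zero. For gross outliers, it is the restriction of $-\mathcal X_\star$ to $\Omega$. By (R1), the absolute row and column sums of its Fourier slices are at most $2d\|\mathcal X_\star\|_\infty$. Its spectral norm obeys the same bound, which is at most $\delta\zeta_1\sqrt d$ when $C\ge2/\delta$. ∎

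## VI. Conclusions

When Fourier slices are rank deficient, sparsity alone does not guarantee that RTPCA-SGD succeeds. In the random model of Theorem 3, the least density above which a guarantee holds is one outlier per slice, up to logarithmic factors.

Our results are asymptotic, and the constants are large and depend on $R$ and $m$. Theorem 2 shows failure at one density and does not cover every smaller density. We have not determined the exact limit; the localization transition in [16] suggests order $\log n$. General magnitude distributions remain open, as does a linear rate when some slice has rank strictly between $0$ and $R$.

---

# Supplementary Material

Section A lists the published results that we use. Section B proves Lemmas 1–3. Section C contains auxiliary lemmas, and Section D proves Theorem 4.

## A. Some known results

**(K1) Sharp matrix concentration** ([17, Sec. 2.3.2], with the free model bounded by Lehner's formula [18]). Let $H$ be a sum of independent centered Hermitian $N\times N$ matrices, each of norm at most $L$. Suppose that $\|\mathbb EH^2\|=1$ and that the covariance matrix of the entries of $H$ has norm at most $v^2$. Let $A$ be Hermitian, let $W$ be positive definite, and put $\lambda=\lambda_{\max}(A+W^{-1}+\mathbb E[HWH])$. For a universal $C$ and all $t\ge0$, with probability at least $1-2Ne^{-t}$,
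$$\lambda_{\max}(A+H)\le\lambda+C\big(v^{1/2}\log^{3/4}N+vt^{1/2}+L^{1/3}t^{2/3}+Lt\big).$$

**(K2) Suprema of empirical processes** ([19, Theorem 1.1]). Let $\Xi=\sup_f\sum_ef_e(z_e)$ over a countable class, where the $z_e$ are independent, $\mathbb Ef_e(z_e)=0$ and $|f_e|\le b$. If each sum has variance at most $V$, then for $\theta>0$,
$$\mathbb P(\Xi\ge\mathbb E\Xi+\theta)\le\exp\Big(-\frac{\theta^2}{2V+4b\,\mathbb E\Xi+3b\theta}\Big).$$

**(K3) Marchenko–Pastur law** ([20, Theorem 3.10]). Let $A_n$ be $n\times n$ with independent centered complex entries of variance one, uniformly bounded by $o(\sqrt n)$. The empirical spectral distribution of $A_nA_n^H/n$ converges in probability to a law with positive density on $(0,4)$.

## B. Proof of Lemmas 1, 2 and 3

**Proof of Lemma 1.** *Initialization.* Put $z=\min(\zeta_0,M)$ and $z'=\min(\zeta_0,1)$, so that $z\le z'\max(1,M)$. Since $|\operatorname{clip}_{\zeta_0}(1\pm M)-z'|\le2z$, we have
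$$\operatorname{clip}_{\zeta_0}(\mathcal Y)=z\mathcal Z^\circ+(z'\mathcal X_B+z\mathcal W),\qquad|\mathcal W|\le(1+\mathcal X_B)|\mathcal Z'|.$$
Each Fourier slice is block diagonal. One block is the $1\times\Delta$ star block, with singular value $z\sqrt\Delta$.

For $\omega\ne1$, the other block has norm below $z\sqrt\Delta$. For $\omega=1$, its second singular value is below $z\sqrt\Delta$, while its first exceeds $z'm|B|-z\sqrt\Delta>z\sqrt\Delta$. So $z\sqrt\Delta$ is a simple singular value. It is the largest for $\omega\ne1$ and the second largest for $\omega=1$.

It follows that $\mathcal X_0$ is block diagonal with star block $z\mathcal U$. Here $\mathcal U=\mathcal Z^\circ$ if $R\ge2$. If $R=1$, then $\mathcal U$ is obtained from $\mathcal Z^\circ$ by subtracting from each tube its mean.

*Iteration.* Clipping and (3) preserve the block structure. Suppose that the star block of $\mathcal X_k$ is $x\,\mathcal U$ with $x>0$, and put $\zeta=\zeta_{k+1}$. Whenever $U_\omega\neq0$, the star block of the corresponding slice of $\mathcal G_k$ is $gU_\omega$, where
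$$g=\begin{cases}\operatorname{clip}_\zeta(x-M),&R\ge2,\\ \operatorname{clip}_\zeta(x-M-x/m)-\operatorname{clip}_\zeta(-x/m),&R=1.\end{cases}$$
A zero block stays zero under (3). So the next star block is $x^+\mathcal U$, with $x^+=(x-\eta g)^2/x$.

Clipping is monotone and $1$-Lipschitz, so $g$ lies between $0$ and $x-M$. Hence $x-\eta g$ lies between $x$ and $M$, and $x^+$ lies between $x$ and $M^2/x$. The interval $[z,M^2/z]$ is therefore invariant. Finally, $\mathcal X_\star$ vanishes on the star block, and $\|\mathcal U\|_\infty\ge1/2$ because $Rm\ge2$. This gives (4). ∎

**Proof of Lemma 2.** Stirling's formula gives $d=(1+o(1))\Delta/(e\log^{20}n)$, which implies the bounds on $d$. With $b=|B|$, we also have $b/n\le d^3/\Delta^4$.

Form a bipartite multigraph on the row and column indices, with an edge $ij$ for each $(i,j,t)\in\Omega$. Give an edge weight $4$ if $i,j\in B$, and weight $1$ otherwise. Call a graph *light* if it is a forest, all its weighted degrees are at most $\Delta-1$, and every component has weight at most $1.1\Delta$.

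*Step 1: the graph is light with probability at least $1/2-o(1)$.* The expected number of cycles, including double edges, is at most $\sum_{\ell\ge1}d^{2\ell}=o(1)$.

A vertex outside $B$ has degree at least $\Delta$ with probability at most $d^\Delta/\Delta!=1/(4n)$. These vertices contribute at most $1/2$ in total.

For the weighted degree $w$ of a vertex in $B$, take $s=\Delta/d$. Then $\mathbb Es^w\le\exp(ds+bds^4/n)\le e^{\Delta+1}$. Hence $\mathbb P(w\ge\Delta)\le e(ed/\Delta)^\Delta=O(\sqrt\Delta/n)$. These $2b$ vertices contribute $o(1)$.

By Cayley's formula, the expected number of subtrees with $\ell$ edges and exactly $j$ vertices in $B$ is at most
$$\Big(\frac bn\Big)^j\frac{(4n)^{\ell+1}}{(\ell+1)!}(\ell+1)^{\ell-1}\Big(\frac dn\Big)^\ell\le12n(12d)^{\ell+3j}.$$
Such a tree has weight at most $\ell+3j$. The sum over $\ell+3j>1.1\Delta$ is
$$O\big(n\Delta(12d)^{1.1\Delta}\big)=O\big(\Delta\cdot\Delta!\,16^\Delta d^{0.1\Delta}\big)=o(1),$$
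because $d\le\Delta^{-19}$.

*Step 2: light graphs have small norm.* Let $W$ be a complex matrix supported on one component of a light graph, with each $|W_{ij}|^2$ at most the weight of $ij$. We claim that $\|W\|^2<\Delta$. Let $\nu\le\Delta-1$ be the largest squared norm of a row or column.

Suppose first that $\nu\le\Delta/5$. Root the tree, and split its edges according to whether the parent is a row or a column. One part has rows with disjoint supports, and the other has columns with disjoint supports. So $\|W\|^2\le4\nu<\Delta$.

Otherwise, assume by symmetry that a row $w$ attains $\nu$. The remaining rows $W'$ satisfy $\|W'\|_F^2\le\nu':=1.1\Delta-\nu$. Each of them shares at most one column with $w$, so $\|W'w^H\|^2\le4\nu'$. Thus
$$\|W\|^2\le\lambda_{\max}\begin{pmatrix}\nu&2\sqrt{\nu'}\\2\sqrt{\nu'}&\nu'\end{pmatrix}.$$
Put $g=\Delta-\nu\in[1,0.8\Delta]$. The right side is below $\Delta$ if $g(0.9\Delta-g)-4(0.1\Delta+g)>0$. This expression is concave in $g$ and is positive at both endpoints for large $\Delta$. The claim follows.

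*Step 3: an isolated star.* There are $(n-b)\binom{n-b}{\Delta}m^\Delta$ possible supports for $\mathcal Z^\circ$. Each is a whole component of the graph with probability $(1-o(1))p^\Delta$, because $\Delta d\to0$. These probabilities sum to $(1-o(1))nd^\Delta/\Delta!=1/4-o(1)$.

Given such an event, the rest of the graph is distributed as the original graph with $\Delta+1$ vertices deleted. Deleting vertices preserves lightness, so the rest is light with probability at least $1/2-o(1)$. The combined events for different stars are disjoint, since a light graph has no vertex of degree $\Delta$. Their union has probability at least $1/8-o(1)$. On it, Step 2 applied to each Fourier slice shows that the star is dominant. ∎

**Proof of Lemma 3.** Property (R1) follows from Chernoff's bound. The entries of $Z_\omega/\sqrt{pm}$ are independent and centered, have variance one, and are bounded by $m\sqrt{n/d}$. So (K3) gives (R2).

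For (R3), fix $\omega$, put $\theta=\delta/8$, and let
$$H=\frac1{\sqrt d}\begin{pmatrix}0&Z_\omega\\Z_\omega^H&0\end{pmatrix}.$$
We have $\mathbb EH^2=\mathrm{Id}$, and (K1) applies with $L=d^{-1/2}$ and $v^2=2/n$. Take $c$ so small that $d/\delta\le\theta n$.

*Step 1: one set.* Let $I\subset\{1,\dots,2n\}$ with $|I|\le\theta n$, and let $\Pi_I$ be its coordinate projector. Take $A=\frac12\Pi_I$ and $W=\mathrm{Id}+\Pi_I$. Then $A+W^{-1}=\mathrm{Id}$, and $\mathbb E[HWH]$ is diagonal with entries at most $1+|I|/n$. Integrating (K1) gives, for $d\ge C\log^4n$ and large $n$,
$$\mathbb E\big(\lambda_{\max}(H+\tfrac12\Pi_I)-2\big)_+\le2\theta.\tag{7}$$

*Step 2: all sets, for flat vectors.* Put $q_I(x)=2\|x\|^2-\frac12\|x_I\|^2$ and $s_j=d^{j/4}$. For $0\le j\le4$ and $1\le\ell\le\lceil2/\theta\rceil$, define
$$\Xi=\sup\{x^HHx:\ \|x\|\le1,\ \|x\|_\infty^2\le1/s_j,\ q_I(x)\le\ell\theta\}.$$
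By (7), $\mathbb E\Xi\le(\ell+2)\theta\le3$. For each $x$ in this class, $x^HHx$ has variance at most $1/n$ and is a sum of independent terms bounded by $2/(s_j\sqrt d)$. By (K2), applied to a countable dense subset,
$$\mathbb P\big(\Xi>(\ell+3)\theta\big)\le\exp\big(-c_0\theta^2\min(n,s_j\sqrt d)\big)$$
for a universal $c_0>0$.

The logarithm of the number of sets with $|I|\le\min(s_{j+1},d/\delta)$ is at most
$$\min\Big\{s_jd^{1/4}\log(2n+1),\ \frac d\delta\log\frac{2e\delta n}{d}\Big\}.$$
For $C\log^4n\le d\le cn$, this is at most $\frac12c_0\theta^2\min(n,s_j\sqrt d)$. A union bound shows that, with probability $1-o(1)$, we have $x^HHx\le q_I(x)+4\theta$ whenever $0\le j\le4$ and
$$\|x\|\le1,\qquad\|x\|_\infty^2\le1/s_j,\qquad|I|\le\min(s_{j+1},d/\delta).\tag{8}$$
Put $\Lambda=(2+4\theta)\mathrm{Id}-H$. The case $j=0$, $I=\emptyset$ and the symmetry of the spectrum of $H$ give $0\preceq\Lambda\preceq5\,\mathrm{Id}$. Under (8) we obtain
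$$\|x_I\|^2\le2x^H\Lambda x+8\theta.\tag{9}$$

*Step 3: all vectors.* Let $x$ be any unit vector, and put $\beta=x^H\Lambda x+4\theta$. Let $\xi_0=0$. For $1\le j\le5$, let $\xi_j$ be the maximum of $\|x_I\|^2$ over $|I|\le\min(s_j,d/\delta)$.

For $j\le4$, write $x=x'+y$, where $x'$ keeps the coordinates with $|x_i|^2>1/s_j$. There are fewer than $s_j$ of them, so $\|x'\|^2\le\xi_j$. Also $y^H\Lambda y\le2x^H\Lambda x+10\xi_j$. Applying (9) to $y$ gives $\xi_{j+1}\le21\xi_j+4\beta$. Hence $\xi_5\le21^5\beta/5$.

Finally, $s_5\ge d/\delta$ for large $n$. For $x=(u,v)/\sqrt2$ we have $\beta=2+\delta-\operatorname{Re}u^HZ_\omega v/\sqrt d$. This proves (R3). ∎

## C. Auxiliary lemmas

From now on the hypotheses of Theorem 4 hold. Constants in $O(\cdot)$ depend only on $R$ and $m$. The number $\delta$ is chosen last and is sufficiently small.

Call $\mathcal E=(\mathcal X-\mathcal X_\star)/\zeta$ *admissible at level $\zeta$* if $\mathcal X$ has tubal rank at most $R$ and $0<\zeta\le\zeta_1$. Put $\rho=\zeta\sqrt d/\sigma_{\min}\le\delta$. Let $h$ be the Huber function, defined by $h(0)=0$ and $h'=\operatorname{clip}_1$. Define
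$$F_\zeta(\mathcal E)=\sum_{\text{entries}}\big[h(\mathcal E-\mathcal S_\star/\zeta)-h(\mathcal S_\star/\zeta)\big],\qquad Q(\mathcal E)=\tfrac12\|\mathcal E\|_F^2-\langle\mathcal Z,\mathcal E\rangle.$$
The gradient of $F_\zeta$ at $\mathcal E$ is $\mathcal G=\operatorname{clip}_\zeta(\mathcal X-\mathcal Y)/\zeta$. At $\mathcal E=0$ it equals $-\mathcal Z$.

Let $\mathcal E_{\rm bad}$ be the restriction of $\mathcal E$ to $\Omega\cup\{|\mathcal E|>1\}$. The summands of $F_\zeta$ and $Q$ agree off this set. Since $h'$ is monotone and $1$-Lipschitz,
$$Q(\mathcal E)-\tfrac12\|\mathcal E_{\rm bad}\|_F^2\le F_\zeta(\mathcal E)\le Q(\mathcal E),\qquad\|\mathcal G-(\mathcal E-\mathcal Z)\|_F\le\|\mathcal E_{\rm bad}\|_F.\tag{10}$$
For $s\ge1$, the function $h(a-s)-h(s)$ is nonincreasing in $s$. So for $0<\zeta'\le\zeta$ and every $\mathcal V$,
$$F_{\zeta'}(\mathcal E+\mathcal V)\le F_\zeta(\mathcal E+\mathcal V)\le F_\zeta(\mathcal E)+\langle\mathcal G,\mathcal V\rangle+\tfrac12\|\mathcal V\|_F^2.\tag{11}$$

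Let $r_\omega=\operatorname{rank}X_{\star,\omega}$. Let $\mathsf P_T$ be the orthogonal projection that acts on slices by $E\mapsto P_\omega E+P_\omega^\perp EP'_\omega$. Define the *excess*
$$D(\mathcal E)=\frac{Q(\mathcal E)-Q_0}{d},\qquad Q_0=-\tfrac12\|\mathsf P_T\mathcal Z\|_F^2-\frac{2d}m\sum_\omega(R-r_\omega).$$

**Lemma 4.** *Every admissible $\mathcal E$ has $D(\mathcal E)\ge-O(\delta)$, and $D(\mathcal E)\le1$ implies $\|\mathcal E\|_F=O(\sqrt d)$. The initial error $\mathcal E_0=(\mathcal X_0-\mathcal X_\star)/\zeta_1$ has $D(\mathcal E_0)=O(\delta)$.*

*Proof.* The norm bound follows from (2), since $Q_0\le0$ and $\mathcal E$ has tubal rank at most $2R$. So it suffices to consider $\|\mathcal E\|_F=O(\sqrt d)$.

Write $X_\omega/\zeta$ in blocks $A_{ij}$ with respect to $P_\omega$ and $P'_\omega$. The least singular value of the $r_\omega\times r_\omega$ block $A_{11}$ is at least $\sqrt d/(2\rho)$. The other three blocks are blocks of $E_\omega$. With $N_\omega=A_{22}-A_{21}A_{11}^{-1}A_{12}$, we have
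$$\frac{X_\omega}\zeta=\begin{pmatrix}\mathrm{Id}&0\\A_{21}A_{11}^{-1}&\mathrm{Id}\end{pmatrix}\begin{pmatrix}A_{11}&0\\0&N_\omega\end{pmatrix}\begin{pmatrix}\mathrm{Id}&A_{11}^{-1}A_{12}\\0&\mathrm{Id}\end{pmatrix}.\tag{12}$$
If $r_\omega=0$, this simply means $N_\omega=E_\omega$. In all cases $\operatorname{rank}N_\omega\le R-r_\omega$.

Regard the $N_\omega$ as $n\times n$ matrices in the original coordinates, and let $\mathcal N$ be the tensor with these slices. Then
$$\mathcal E=\mathsf P_T\mathcal E+\mathcal N+\mathcal T,\qquad\|\mathcal T\|_F=O(\rho\sqrt d),\tag{13}$$
where $\mathcal T$ has tubal rank at most $R$. Take singular value decompositions
$$N_\omega=\sqrt d\sum_{a=1}^{R-r_\omega}s_{\omega a}u_{\omega a}v_{\omega a}^H,\qquad\beta_{\omega a}:=2+\delta-\frac{\operatorname{Re}u_{\omega a}^HZ_\omega v_{\omega a}}{\sqrt d}\ge0.$$
Completing squares, and using (2) for $\mathcal T$, gives
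$$D(\mathcal E)=\frac{\|\mathsf P_T(\mathcal E-\mathcal Z)\|_F^2}{2d}+\frac1m\sum_{\omega,a}\Big[\frac{(s_{\omega a}-2)^2}2+s_{\omega a}\beta_{\omega a}\Big]+O(\delta).\tag{14}$$
This proves the lower bound on $D$.

Next use (12) to construct an admissible $\mathcal E'$ at level $\zeta_1$. Set $\mathsf P_T\mathcal E'=\mathsf P_T\mathcal Z$. Let $N_\omega$ be a best approximation of $P_\omega^\perp Z_\omega P_\omega'^\perp$ of rank $R-r_\omega$, with conjugate choices at conjugate $\omega$. By interlacing and (R2), all $s_{\omega a}$ lie in $[2-\delta,2+\delta]$, and $\beta_{\omega a}=2+\delta-s_{\omega a}$. So $\|\mathcal E'\|_F=O(\sqrt d)$ and $D(\mathcal E')=O(\delta)$.

Finally, put $\tilde{\mathcal Z}=(\operatorname{clip}_{\zeta_0}(\mathcal Y)-\mathcal X_\star)/\zeta_1$. Among tensors admissible at level $\zeta_1$, $\mathcal E_0$ minimizes $\tilde Q(\mathcal E)=\frac12\|\mathcal E\|_F^2-\langle\tilde{\mathcal Z},\mathcal E\rangle$. Comparison with $0$ gives $\|\mathcal E_0\|_F=O(\sqrt d)$. By (2) and (6), $\tilde Q-Q=O(\delta d)$ at both $\mathcal E_0$ and $\mathcal E'$. Hence $D(\mathcal E_0)\le D(\mathcal E')+O(\delta)$. ∎

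**Lemma 5.** *There is $\varepsilon_0>0$, depending only on $R$ and $m$, with the following property. If $\mathcal E$ is admissible and $D(\mathcal E)\le\varepsilon$, where $\sqrt\delta\le\varepsilon\le\varepsilon_0$, then*
$$\sigma_R(X_\omega/\zeta)\ge1.9\sqrt d\ \text{ for all }\omega,\qquad\|\mathcal E_{\rm bad}\|_F^2=O(\varepsilon^2d).$$

*Proof.* By (14), $s_{\omega a}=2+O(\sqrt\varepsilon)$ and $\beta_{\omega a}=O(\varepsilon)$. The outer factors in (12) are $\mathrm{Id}+O(\delta)$, so the first claim follows. For the second claim we bound the terms of (13).

*Bound for $\mathsf P_T\mathcal E$.* Let $\mathcal E^\perp$ have slices $P_\omega^\perp E_\omega$. Fourier inversion, the Cauchy–Schwarz inequality, Assumption 1 and (6) give
$$|(\mathsf P_T\mathcal E)(i,j,t)|^2\le\frac{2\delta}d\Big(\|\mathcal E(:,j,:)\|_F^2+\|\mathcal E^\perp(i,:,:)\|_F^2\Big).$$
Thus $\|\mathsf P_T\mathcal E\|_\infty\le1/4$. By (R1), the sum of these squared entries over $\Omega$ is $O(\delta d)$.

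*Bound for $\mathcal N$.* Put
$$x_i=\frac1m\sum_{\omega,a}|u_{\omega a}(i)|^2,\qquad y_j=\frac1m\sum_{\omega,a}|v_{\omega a}(j)|^2.$$
These numbers are at most $1$, and each family sums to at most $R$. By (R3), the sum of either family over any set of at most $d/\delta$ indices is $O(\varepsilon)$. Since $s_{\omega a}\le3$,
$$|\mathcal N(i,j,t)|^2\le9d\,x_iy_j.$$
Let $I=\{i:x_i>R\delta/d\}$ and $J=\{j:y_j>R\delta/d\}$. Both sets have size at most $d/\delta$. We sum $|\mathcal N|^2$ over three sets of entries.

1. If $|\mathcal N(i,j,t)|>1/4$, then $x_iy_j>1/(144d)$, so $i\in I$ and $j\in J$. These entries contribute at most $9dm\sum_Ix_i\sum_Jy_j=O(\varepsilon^2d)$.
2. For each $i$, the entries of $\Omega$ in horizontal slice $i$ involve at most $2d\le d/\delta$ indices $j$. So the entries of $\Omega$ with $i\in I$ contribute at most $9dm\sum_Ix_i\cdot O(\varepsilon)=O(\varepsilon^2d)$.
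3. The entries of $\Omega$ with $i\notin I$ contribute at most $9R\delta\sum_j2d\,y_j=O(\delta d)$.

Where $|\mathcal E|>1$ and $|\mathcal N|\le1/4$, we have $|\mathcal E|\le2|\mathcal T|$. At the other entries with $|\mathcal E|>1$, we have $|\mathcal E|\le2(|\mathcal N|+|\mathcal T|)$. Adding the bounds gives $\|\mathcal E_{\rm bad}\|_F^2=O((\varepsilon^2+\delta)d)=O(\varepsilon^2d)$. ∎

**Lemma 6 (Barrier).** *There is $\varepsilon_1>0$, depending only on $R$ and $m$, with the following property. If $\mathcal E$ is admissible at level $\zeta$, $D(\mathcal E)\le\varepsilon_1$ and $F_\zeta(\mathcal E)\le Q_0+\frac12\sqrt\delta\,d$, then $D(\mathcal E)\le\sqrt\delta$.*

*Proof.* Suppose that $D=D(\mathcal E)>\sqrt\delta$. Lemma 5 with $\varepsilon=D$, together with (10), gives $D\le\frac12\sqrt\delta+O(D^2)$. For small $\varepsilon_1$ the last term is at most $D/2$, a contradiction. ∎

For a matrix $X$, let $\Pi$ and $\Pi'$ project onto its column and row spaces. For any $G$, write
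$$a(G)^2=\|G\Pi'\|_F^2+\|\Pi G\|_F^2,\qquad G_{22}=\Pi^\perp G\,\Pi'^\perp.$$

**Lemma 7.** *Let $\mathcal E$ be admissible with $D(\mathcal E)\le\sqrt\delta$. Then, relative to each $X_\omega$,*
$$\|(E_\omega)_{22}\|_F=O(\rho\sqrt d),\qquad a(G_\omega)=O(\delta^{1/4}\sqrt d),\qquad\|(G_\omega)_{22}\|\le2.1\sqrt d.$$

*Proof.* Drop the index $\omega$. We have $\Pi^\perp X_\star=-\zeta\Pi^\perp E$ and $X_\star\Pi'^\perp=-\zeta E\Pi'^\perp$. Since $X_\star=X_\star X_\star^\dagger X_\star$, it follows that $E_{22}=-\zeta\Pi^\perp EX_\star^\dagger E\Pi'^\perp$. This gives the first bound.

Replacing every slice $E$ by $E-(E-Z)\Pi'$ preserves admissibility and lowers $Q$ by $\frac1{2m}\sum_\omega\|(E-Z)\Pi'\|_F^2$. By Lemma 4, this decrease is $O(\sqrt\delta\,d)$. The same argument applies to $\Pi(E-Z)$.

By (10) and Lemma 5, $\|G-(E-Z)\|_F=O(\sqrt{\delta d})$. The last two bounds follow, using $\|Z\|\le(2+\delta)\sqrt d$. ∎

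**Lemma 8 (Descent).** *Let $X$ have rank $R$ and $\sigma_R(X)\ge\sigma$. Suppose that $a=a(G)\le\sigma/100$, $\|G_{22}\|\le\frac54\sigma$ and $0<\eta\le\frac34$. Then the step $V=(X-\eta G)X^\dagger(X-\eta G)-X$ satisfies*
$$\|V\|_F\le2a,\qquad\langle G,V\rangle+\tfrac12\|V\|_F^2\le-\eta a^2/10.$$

*Proof.* Write $V=-\eta V_1+\eta^2V_2$, where $V_1=G\Pi'+\Pi G$ and $V_2=GX^\dagger G$. In blocks with respect to $\Pi$ and $\Pi'$, put $g_0^2=\|G_{11}\|_F^2$ and $g_1^2=\|G_{12}\|_F^2+\|G_{21}\|_F^2$. Then
$$\langle G,V_1\rangle=a^2=2g_0^2+g_1^2,\qquad\|V_1\|_F^2=4g_0^2+g_1^2,\qquad\|V_2\|_F\le\frac{a^2}{2\sigma}.$$
This proves the first claim.

The $(2,2)$ block of $V_2$ has nuclear norm at most $g_1^2/(2\sigma)$. So $\langle G,V_2\rangle\le\frac58g_1^2+a^3/(2\sigma)$. Therefore
$$\langle G,V\rangle+\tfrac12\|V\|_F^2\le-\eta a^2+\eta^2\Big(2g_0^2+\tfrac98g_1^2+\frac{2a^3}\sigma\Big)\le-\eta a^2\Big(1-\tfrac34\big(\tfrac98+\tfrac1{50}\big)\Big),$$
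which is at most $-\eta a^2/10$. ∎

## D. Proof of Theorem 4 (convergence under regular outliers)

Put
$$\mathcal E_k=\frac{\mathcal X_k-\mathcal X_\star}{\zeta_{k+1}},\qquad F_k=F_{\zeta_{k+1}}(\mathcal E_k),\qquad\gamma_k=\frac{\zeta_{k+1}}{\zeta_{k+2}}-1,\qquad\rho_k=\frac{\zeta_{k+1}\sqrt d}{\sigma_{\min}}.$$
We prove by induction that $D(\mathcal E_k)\le\sqrt\delta$. Lemma 4 then gives (5), and Lemma 5 shows that all slices have rank $R$.

*Base case.* By Lemma 4 and (10), $D(\mathcal E_0)=O(\delta)$ and $F_0\le Q_0+O(\delta d)$.

*Induction step.* Assume the claim up to $k$, and let $\mathcal G=\mathcal G_k/\zeta_{k+1}$. By Lemmas 5 and 7, Lemma 8 applies to every slice of $\mathcal X_k/\zeta_{k+1}$ with $\sigma=1.9\sqrt d$. Let $\mathcal V$ be the tensor of the resulting steps, and put $a^2=\frac1m\sum_\omega a(G_\omega)^2$. By (3),
$$\mathcal E_{k+1}=(1+\gamma_k)(\mathcal E_k+\mathcal V).$$
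In both cases $\gamma_k=O(\sqrt\delta)$. So $\mathcal E_{k+1}-\mathcal E_k$ has Frobenius norm $O(\delta^{1/4}\sqrt d)$, and its tubal rank is at most $4R$. By (2), $D(\mathcal E_{k+1})\le O(\delta^{1/4})\le\varepsilon_1$. In view of Lemma 6, it remains to prove that
$$F_{k+1}\le Q_0+O(\delta d),\tag{15}$$
with a constant independent of $k$.

**Case (a).** By (11),
$$F_{k+1}-F_k\le\langle\mathcal G,\mathcal V\rangle+\tfrac12\|\mathcal V\|_F^2+\gamma_k\langle\mathcal G+\mathcal V,\mathcal E_k+\mathcal V\rangle+\tfrac12\gamma_k^2\|\mathcal E_k+\mathcal V\|_F^2.$$
By Lemma 8, the first two terms sum to at most $-a^2/40$. In particular $\langle\mathcal G,\mathcal V\rangle\le0$. Splitting off the $(2,2)$ blocks and using Lemma 7 and (2) gives $\langle\mathcal G,\mathcal E_k\rangle=O(a\sqrt d+\rho_kd)$. Hence
$$F_{k+1}-F_k\le-\frac{a^2}{40}+O\big(\gamma_ka\sqrt d+\gamma_k\rho_kd+\gamma_k^2d\big)\le O\big((\gamma_k^2+\gamma_k\rho_k)d\big).$$
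The same bound holds at all earlier steps. By hypothesis, $\sum_{j\le k}\gamma_j^2\le\delta$. Also $\gamma_j\zeta_{j+1}\le2(\zeta_{j+1}-\zeta_{j+2})$, so $\sum_{j\le k}\gamma_j\rho_j\le2\rho_0\le2\delta$. Summing over the steps proves (15).

**Case (b).** We absorb the rescaling into the potential. Let $\mathsf M_\omega(E)=P_\omega E+EP'_\omega$. This operator is self-adjoint, with eigenvalues in $\{0,1,2\}$. Define a positive semidefinite operator $\mathsf A$ slice by slice:
$$\mathsf A_\omega=\frac{1-\sqrt\tau}{\eta}\,\mathrm{Id}\quad\text{if }r_\omega=0,\qquad\mathsf A_\omega=\frac{1-\tau}\eta\,\mathsf M_\omega^\dagger\quad\text{if }r_\omega=R.$$
Its norm is $O(\delta)$. Put $\Phi_k=F_k-\frac12\langle\mathcal E_k,\mathsf A\mathcal E_k\rangle$, $\tilde{\mathcal G}=\mathcal G-\mathsf A\mathcal E_k$ and $\tilde{\mathcal V}=\mathcal E_{k+1}-\mathcal E_k$. By (11),
$$\Phi_{k+1}-\Phi_k\le\frac1m\sum_\omega\Big(\langle\tilde G_\omega,\tilde V_\omega\rangle+\tfrac12\|\tilde V_\omega\|_F^2\Big).\tag{16}$$

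Suppose that $r_\omega=0$. Then $E=E_{k,\omega}$ equals $X_{k,\omega}/\zeta_{k+1}$. With $\tilde\eta=\eta/\sqrt\tau\le3/4$, equation (3) gives exactly
$$E_{k+1,\omega}=\tau^{-1}(E-\eta G_\omega)E^\dagger(E-\eta G_\omega)=(E-\tilde\eta\tilde G_\omega)E^\dagger(E-\tilde\eta\tilde G_\omega).$$
Since $\|\tilde G_\omega-G_\omega\|_F=O(\delta\sqrt d)$, Lemma 8 applies to $\tilde G_\omega$. So this slice contributes at most $0$ to (16).

Suppose that $r_\omega=R$. The projectors of $X_{k,\omega}$ are within $O(\rho_k)$ of $P_\omega$ and $P'_\omega$. Indeed, the ranks agree and $\Pi^\perp P_\omega=-\zeta_{k+1}\Pi^\perp E_{k,\omega}X_{\star,\omega}^\dagger$, and similarly for the row spaces. We also have $\sigma_R(X_{k,\omega}/\zeta_{k+1})\ge\sqrt d/(2\rho_k)$ and $\|G_\omega\|=O(\sqrt d)$. Since $N_\omega=0$ in (13), $\mathsf M_\omega\mathsf M_\omega^\dagger E_{k,\omega}$ differs from $E_{k,\omega}$ by $O(\rho_k\sqrt d)$. Expanding (3) therefore gives
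$$\tilde V_\omega=-\frac\eta\tau\,\mathsf M_\omega\tilde G_\omega+W_\omega,$$
where $W_\omega$ has rank $O(1)$ and norm $O(\rho_k\sqrt d)$. Without $W_\omega$, the contribution to (16) is nonpositive, because $0\preceq\mathsf M_\omega\preceq2\,\mathrm{Id}$ and $\eta/\tau\le1$. The term $W_\omega$ adds $O(\rho_kd)$.

Thus $\Phi_{j+1}\le\Phi_j+O(\rho_jd)$ for all $j\le k$. By hypothesis, $\sum_{j\ge0}\rho_j=\rho_0/(1-\tau)\le\delta$. Since $|\Phi_j-F_j|=O(\delta d)$ for $j\le k+1$, inequality (15) follows. This closes the induction. ∎
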